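# Dictionary Learning in Few Rounds of Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionary learning asks for a factorization $X\approx AY$ in which $A$ has $m$ columns (atoms) and every column of $Y$ is $k$-sparse. Bhaskara and Tai showed that on arbitrary inputs one can come within $\varepsilon\|X\|_F^2$ of the best such factorization, if $m$ and $k$ are relaxed by factors that depend on $k$, $\varepsilon$ and a bound $\Lambda$ on the coefficients. Every atom their algorithm creates is the current residual of some signal, and it recomputes the residuals $O(mk^2\Lambda^3/\varepsilon^5)$ times.

We ask how many rounds of residuals are really needed. We show that sampling residuals in batches and running orthogonal pursuit takes only $O(\sqrt{k\Lambda/\varepsilon})$ rounds. The sparsity is unchanged, and the number of atoms falls to $O(m\Lambda/\varepsilon^2)$. The reason is that this procedure simulates an accelerated gradient method on a convex problem that it never sees. We also prove a matching lower bound. For $k\ge3$ and any sparsity $K$ above a fixed polynomial in $k\Lambda/\varepsilon$, the optimal number of rounds is $\Theta(1+\sqrt{k\Lambda/\varepsilon}/\log K)$. For $k\le2$, one round is enough. The algorithm handles outliers at no extra cost.

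## 1 Introduction

Sparse coding, proposed by Olshausen and Field (1997), represents each of the signals $x_1,\dots,x_n\in\mathbb R^d$ by a few atoms from a common dictionary. Most provable algorithms recover a planted dictionary under incoherence and randomness assumptions (Spielman et al., 2012; Arora et al., 2014; Barak, Kelner and Steurer, 2015). Bhaskara and Tai (2019) dropped these assumptions and asked only for small reconstruction error. Their algorithm is greedy. It solves a *threshold correlation* problem on the residuals of the signals, adds the solution to the dictionary, and updates the residuals.

Their subroutine for threshold correlation always returns one of its input vectors, rescaled. So the whole dictionary consists of residuals: the first atom is a signal, the second is what remains of a signal after using the first, and so on. This chain is as long as the dictionary.

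How long does it have to be? If many residuals may be added at once, we can hope for a number of rounds that does not depend on $m$. We might even hope for a single round, in which case the atoms are just signals, a choice that does well in experiments (Coates and Ng, 2011). We determine the answer up to a constant factor.

### 1.1 Problem formulations and motivation

**Approximate dictionary learning.** We keep the promise of Bhaskara and Tai.

**Definition 1.** A matrix $X\in\mathbb R^{d\times n}$ with columns $x_i$ is an *$(m,k,\Lambda,\gamma^*)$-instance* if there are $A^*\in\mathbb R^{d\times m}$ and $Y^*\in\mathbb R^{m\times n}$ such that

- (a) the columns of $A^*$ are unit vectors;
- (b) each column $Y_i^*$ is $k$-sparse and has $\|Y_i^*\|^2\le\Lambda\|x_i\|^2$;
- (c) $\|X-A^*Y^*\|_F^2\le\gamma^*\|X\|_F^2$.

The *error* of an output $A',Y'$ is $\|X-A'Y'\|_F^2/\|X\|_F^2$, and the goal is error $\gamma^*+\varepsilon$. Throughout, $k\le m$, $\Lambda\ge1$, $0<\varepsilon<1$, and
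$$L:=k\Lambda/\varepsilon .$$

**Rounds of residuals.** The following class of algorithms places no limit on computation or on how the residuals are formed.

**Definition 2.** A *residual scheme* with $t$ rounds, sparsity $K$ and $M$ atoms starts with an empty dictionary. In each round it subtracts from every signal some linear combination of at most $K$ current atoms. It then selects some signals and adds their residuals, normalized, as new atoms. At most $M$ atoms are added in all. After round $t$ it outputs a $K$-sparse code for every signal.

The algorithm of Bhaskara and Tai is such a scheme, with $t=M=O(mk^2\Lambda^3/\varepsilon^5)$ and $K=O(k^2\Lambda^2/\varepsilon^4)$. Within a round, the signals can be coded independently of one another. Thus $t$ counts the sequential sweeps over the data that are used to build the dictionary.

### 1.2 Our results

Our upper bounds all concern one polynomial-time scheme, Algorithm 1, which samples $B$ residuals per round.

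**Theorem 3.** *Let $X$ be an $(m,k,\Lambda,\gamma^*)$-instance. For $t\ge2$ and $B,K\ge1$, Algorithm 1 outputs at most $tB$ atoms and $K$-sparse codes, with expected error at most*
$$\gamma^*+\frac{4k\Lambda}{t(t-1)}+\frac{(t-1)m}{kB}+\frac{t(t-1)}{2\sqrt K}.$$
*In particular, it reaches expected error $\gamma^*+\varepsilon$ with $O(\sqrt{k\Lambda/\varepsilon})$ rounds, $O(m\Lambda/\varepsilon^2)$ atoms and sparsity $O(k^2\Lambda^2/\varepsilon^4)$.*

The usual analysis of greedy pursuit bounds the progress of one step and gives a rate of $1/t$. Here the rate is $1/t^2$, although the algorithm has no momentum term. Note also that the number of atoms no longer depends on $k$.

Extra sparsity saves rounds, but slowly.

**Theorem 4.** *If $K\ge(20L)^8$, Algorithm 1 reaches expected error $\gamma^*+\varepsilon$ with $t=O(1+\sqrt L/\log K)$ rounds and $O(mt^2/\varepsilon)$ atoms.*

No residual scheme does better, even on noiseless data.

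**Theorem 5.** *Let $k\ge3$, $s\ge3$ and $C\ge1$ be integers, and let $\Lambda\ge1$. There is an $(m,k,\Lambda,0)$-instance with $n\ge Cm$ unit signals on which every residual scheme with $(K+1)^t\le2^{s-2}$ has error at least*
$$\Big(1-\frac Mn\Big)\cdot\frac1{16}\min\Big\{1,\frac{k\Lambda}{48s^2}\Big\}.$$
*If $k\ge4$, the instance can be chosen with $\log n\le(s\log(kC))^{O(\log s)}$.*

**Corollary 6.** *Let $k\ge3$ and $\varepsilon<1/32$, and consider a residual scheme with error at most $\varepsilon$ on all $(m,k,\Lambda,0)$-instances.*

- *(a) If $t$, $K$ and $M/m$ are bounded by any functions of $k,\Lambda,\varepsilon$, then $t\log(K+1)=\Omega(\sqrt L)$.*
- *(b) If $k\ge4$, and $K$ and $M/m$ are at most $\mathrm{poly}(L,\log n)$, then the scheme needs $\Omega(\sqrt L/\log^2L)$ rounds in the worst case.*

Theorem 4 and part (a) determine the optimal number of rounds for $K\ge(20L)^8$. At the smaller sparsity of Theorem 3, the bounds differ by a factor $O(\log L)$. Part (b) shows that polylogarithmic slack in $n$ does not remove the obstacle. The condition $k\ge3$ is necessary.

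**Theorem 7.** *If $k\le2$, one round of Algorithm 1 reaches expected error $\gamma^*+\varepsilon$ with $O(m/\varepsilon)$ atoms and sparsity $O(\Lambda^2/\varepsilon^4)$.*

**Aside: the scope of the bounds.** The lower bound is unconditional, but it concerns residual schemes only. It says nothing about algorithms that form their atoms in other ways. The upper bounds hold in expectation. For $\gamma^*\le1$, Markov's inequality shows that a run has error at most $\gamma^*+2\varepsilon$ with probability at least $\varepsilon/3$. One can therefore execute several runs side by side and keep the best.

Finally, the same algorithm tolerates outliers without being told of them.

**Theorem 8.** *Let $X$ be arbitrary, and let $I\subseteq[n]$ be such that the submatrix $X_I$ is an $(m,k,\Lambda,\gamma^*)$-instance. With the parameters of Theorem 3, 4 or 7, Algorithm 1 run on $X$ satisfies*
$$\mathbb E\|(X-A'Y')_I\|_F^2\le\gamma^*\|X_I\|_F^2+\varepsilon\|X\|_F^2 .$$

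The corresponding result of Bhaskara and Tai uses $O(mk^2\Lambda^3/\varepsilon^7)$ atoms.

### 1.3 Related work

To our knowledge, the bounds of Bhaskara and Tai (2019) are the best published polynomial-time guarantees under Definition 1, and the number of rounds has not been studied. Dexter et al. (2023) give a relative-error approximation scheme for fixed $m$ and $k$. Atoms chosen among the signals appear in Elhamifar et al. (2012) and, for convex combinations, in Blum et al. (2016).

Both steps of our algorithm are classical. Sampling columns by squared length is due to Frieze et al. (2004), and sampling residuals in rounds to Deshpande et al. (2006). Those works concern low-rank approximation, where the codes are dense. Barron et al. (2008) analyze orthogonal pursuit over a fixed dictionary.

Our analysis adapts Nemirovski's argument that minimizing over a subspace containing the right gradients yields acceleration (see Nemirovski and Yudin, 1983; Narkiss and Zibulevsky, 2005). Its treatment of sampling noise parallels Lan (2012). In those settings the gradients are available to the algorithm. Here they depend on the unknown $Y^*$, and the sparsity constraint allows only approximate minimization.

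The lower bound also draws on known ideas. It uses the positive definite kernels $\rho^{\mathrm{dist}}$ on trees (Haagerup, 1979), and transfers them to finite graphs by homology covers, as in Arzhantseva et al. (2012). The use of Markov's polynomial inequality follows Nisan and Szegedy (1994). The small instances use the Reed–Muller derandomization behind the short code (Barak, Gopalan et al., 2015).

## 2 Preliminaries and overview

### 2.1 Notation

For matrices, $\langle P,Q\rangle=\operatorname{tr}(PQ^\top)$. For a positive semidefinite $H$, we write $\langle P,Q\rangle_H=\operatorname{tr}(PHQ^\top)$ and $\|P\|_H^2=\langle P,P\rangle_H$.

Let $|F|$ be the entrywise absolute value of $F$, and let $\|F\|_{\rm abs}$ be the operator norm of $|F|$. This norm is submultiplicative, and it is at least the operator norm of $F$.

### 2.2 Paper outline

Section 3 presents the algorithm and proves Theorem 3. Its central lemma also gives Theorems 4 and 7, whose proofs are in Appendix A. Section 4 proves the lower bound, using graphs constructed in Appendix B. The bound on the size of the instance is proved in Appendix C. Section 5 treats outliers.

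## 3 Algorithm and analysis

**Algorithm outline.** Each round samples a batch of residuals and adds them to the dictionary. Each signal then continues orthogonal pursuit until no atom is well correlated with its residual. The threshold rule is that of Bhaskara and Tai, except that we project onto all the atoms the signal has used.

> **Algorithm 1.** ResidualSampling$(X,t,B,K)$
>
> 1. Set $z_i=x_i$ and $S_i=\emptyset$ for all $i$. Let $A'$ be empty.
> 2. Repeat $t$ times, doing nothing if all $z_i$ are zero:
>    - Draw $B$ indices independently, choosing $u$ with probability $p_u\propto\|z_u\|^2$. For each draw, append $z_u/\|z_u\|$ to $A'$.
>    - For each $i$, while some column $a$ of $A'$ has $\langle z_i,a\rangle^2>\|x_i\|^2/K$, add $a$ to $S_i$ and set $z_i=x_i-\operatorname{Proj}_{\operatorname{span}S_i}x_i$.
> 3. Return $A'$ and the coefficients $Y'$ of the final projections.

**Analysis.** Imagine that we knew $Y^*$ and fitted a dictionary to it by least squares. A gradient step would change the residual matrix $Z$ by a multiple of $ZT$, for a certain $n\times n$ matrix $T$. The algorithm cannot compute $ZT$. However, the sampled residuals span an unbiased estimate of it, with small coefficients. Pursuit makes all later residuals nearly orthogonal to this estimate. These are the orthogonality relations of the conjugate gradient method, and they suffice for acceleration.

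Scale $X$ so that $\|X\|_F=1$. Let $Z_j$ be the matrix of residuals after $j$ rounds, so $Z_0=X$, and put $\psi_j=\|Z_j\|_F^2\le1$.

Let $\Pi_j$ be the diagonal matrix whose $u$th entry is the number of times $u$ is drawn in round $j+1$, divided by $Bp_u$. The entry is zero if column $u$ of $Z_j$ is zero. Put $\tilde Z_j=Z_j\Pi_j$.

**Observation 9.** *Every code is $K$-sparse. Moreover, $\langle Z_j,X\rangle=\psi_j$ and $\|Z_j-Z_{j+1}\|_F^2=\psi_j-\psi_{j+1}$.*

*Proof.* Each addition to $S_i$ lowers $\|z_i\|^2$ by more than $\|x_i\|^2/K$. The identities hold column by column, because the residuals come from orthogonal projections onto nested subspaces. ∎

**Lemma 10.** *Let $F$ be a fixed $n\times n$ matrix, and let $0\le j<l\le t$.*

- *(a) Given the first $j$ rounds, $\tilde Z_j$ has mean $Z_j$, and $\mathbb E\|(\tilde Z_j-Z_j)F\|_F^2\le\|F\|_F^2/B$.*
- *(b) $\mathbb E\,|\langle Z_l,\tilde Z_jF\rangle|\le\|F\|_{\rm abs}/\sqrt K$.*

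*Proof.* Let $z_u$ be the columns of $Z_j$, and let $F^u$ be the rows of $F$. The matrix $\tilde Z_jF$ is an average of $B$ independent copies of $z_uF^u/p_u$. Each copy has mean $Z_jF$. Its second moment is at most $\|F\|_F^2$, since $p_u\ge\|z_u\|^2$. This proves (a).

If $u$ is drawn in round $j+1$, the stopping rule shows that column $i$ of $Z_l$ has inner product at most $\|x_i\|\|z_u\|/\sqrt K$ with $z_u$, in absolute value. Hence
$$|\langle Z_l,\tilde Z_jF\rangle|\le\frac1{\sqrt K}\sum_{u,i}(\Pi_j)_{uu}\,\|z_u\|\,|F_{ui}|\,\|x_i\|.$$
Given the first $j$ rounds, $(\Pi_j)_{uu}$ has mean $1$ whenever $z_u\neq0$. So the sum has mean at most $\|Z_j\|_F\|F\|_{\rm abs}\|X\|_F\le\|F\|_{\rm abs}$. ∎

### 3.1 Acceleration lemma

The next lemma holds for every choice of two matrices $H$ and $W$, neither of which the algorithm knows. Theorem 3 needs only $W=0$. For Theorems 4 and 7, $W$ accounts for the work of the first round.

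**Lemma 11.** *Let $t\ge1$ and $\sigma=t(t-1)/4$. For all fixed $n\times n$ matrices $W$ and $H$ with $0\preceq H\preceq I$,*
$$\mathbb E\psi_t\le\|X(I-W)\|^2_{(I+\sigma H)^{-1}}+\frac{\|W\|_F^2+(t-1)\operatorname{tr}H}{B}+\frac{2\big(\|W\|_{\rm abs}+\sigma\|H\|_{\rm abs}\big)}{\sqrt K}.$$

*Proof.* Put $\nu=\operatorname{tr}H/B$, $\eta=\|H\|_{\rm abs}/\sqrt K$ and $\eta'=\|W\|_{\rm abs}/\sqrt K$.

*Step 1: a bound for each round.* Define
$$P=(X-\tilde Z_0W)(I+\sigma H)^{-1},$$
so that $X=P+\sigma PH+\tilde Z_0W$. The matrix $P$ is determined by the first round. Lemma 10(a), with $F=W(I+\sigma H)^{-1/2}$, gives
$$\Phi:=\mathbb E\big[\|P\|_F^2+\sigma\|P\|_H^2\big]\le\|X(I-W)\|^2_{(I+\sigma H)^{-1}}+\frac{\|W\|_F^2}B.\tag{1}$$
For $j\ge1$ we have
$$\psi_j=\langle Z_j,X\rangle=\langle Z_j,P\rangle+\sigma\langle Z_j,P\rangle_H+\langle Z_j,\tilde Z_0W\rangle .$$
Using $2\langle Z_j,P\rangle\le\psi_j+\|P\|_F^2$ and Lemma 10(b), we obtain
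$$\mathbb E\psi_j\le\mathbb E\|P\|_F^2+2\sigma\,\mathbb E\langle Z_j,P\rangle_H+2\eta'.\tag{2}$$
If $t=1$, then $\sigma=0$, and (1) and (2) prove the lemma.

Assume now that $t\ge2$. Put
$$w_j=\frac{2j}{t(t-1)},\qquad U=\sum_{j=1}^{t-1}w_j\tilde Z_j .$$
The weights $w_1,\dots,w_{t-1}$ sum to $1$ and are at most $2/t$. For $1\le j<t$, Lemma 10(a) gives $\mathbb E\langle Z_j,P\rangle_H=\mathbb E\langle\tilde Z_j,P\rangle_H$. Average (2) with these weights, and use $2\langle U,P\rangle_H\le\|U\|_H^2+\|P\|_H^2$. This yields
$$\sum_{j=1}^{t-1}w_j\,\mathbb E\psi_j\le\Phi+\sigma\,\mathbb E\|U\|_H^2+2\eta'.\tag{3}$$

*Step 2: each term of $U$ is paid for by one round of progress.* Let $e_j=\mathbb E(\psi_j-\psi_t)\ge0$ and $a_j=\mathbb E\|\tilde Z_j\|_H^2$. By Lemma 10(a) with $F=H^{1/2}$,
$$a_j\le\nu+\mathbb E\|Z_j\|_H^2=\nu+\mathbb E\langle Z_j,\tilde Z_j\rangle_H .$$
Split $Z_j=(Z_j-Z_{j+1})+Z_{j+1}$. By Lemma 10(b), the second part contributes at most $\eta$. Since $H\preceq I$, Observation 9 shows that the first part contributes at most $(e_j-e_{j+1}+a_j)/2$. Therefore
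$$a_j\le e_j-e_{j+1}+2\nu+2\eta .$$

*Step 3: the terms of $U$ are nearly orthogonal.* For $j<l<t$, the two parts of Lemma 10 give
$$\mathbb E\langle\tilde Z_l,\tilde Z_j\rangle_H=\mathbb E\langle Z_l,\tilde Z_jH\rangle\le\eta .$$
Together with Step 2 and $\sum_jw_j^2\le2/t$, this shows that
$$\mathbb E\|U\|_H^2\le\sum_{j=1}^{t-1}w_j^2(e_j-e_{j+1})+\frac{4\nu}t+2\eta .$$
Now sum by parts, using $w_0=0$, $e_t=0$ and $w_j^2-w_{j-1}^2\le2w_1w_j=w_j/\sigma$. We get
$$\sigma\,\mathbb E\|U\|_H^2\le\sum_{j=1}^{t-1}w_j\,\mathbb E\psi_j-\mathbb E\psi_t+(t-1)\nu+2\sigma\eta .$$
When this is substituted in (3), the weighted sums cancel. What remains is
$$\mathbb E\psi_t\le\Phi+(t-1)\nu+2\sigma\eta+2\eta',$$
and (1) completes the proof. ∎

### 3.2 The hidden operator

Delete the zero rows of $Y^*$ and the corresponding atoms. Let $D$ be the diagonal matrix of squared row norms of $Y^*$, and set
$$Q=(kD)^{-1/2}Y^*,\qquad T=Q^\top Q .$$

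**Lemma 12.** *We have $\|Q\|_{\rm abs}\le1$, and hence $0\preceq T\preceq I$ and $\|T\|_{\rm abs}\le1$. Moreover, $\operatorname{rank}T\le m$, $\operatorname{tr}T\le m/k$, and for every $\mu>0$,*
$$\|X\|^2_{(I+\mu T)^{-1}}\le\gamma^*+k\Lambda/\mu .$$

*Proof.* Every row of $Q$ has squared norm $1/k$, which gives the trace bound. The rank bound is clear. Every column of $Q$ is $k$-sparse, so by Cauchy–Schwarz,
$$\big\||Q|^\top f\big\|^2\le k\sum_{i,v}Q_{vi}^2f_v^2=\|f\|^2\quad\text{for all }f.$$
The ridge regression formula states that
$$\|X\|^2_{(I+\mu T)^{-1}}=\min_G\ \|X-GQ\|_F^2+\|G\|_F^2/\mu .$$
Take $G=A^*(kD)^{1/2}$. Then $GQ=A^*Y^*$ and $\|G\|_F^2=k\|Y^*\|_F^2\le k\Lambda$. ∎

*Proof of Theorem 3.* Apply Lemma 11 with $W=0$ and $H=T$, and Lemma 12 with $\mu=\sigma$. This gives the displayed bound. Now take
$$t=\lceil\sqrt{12L}\rceil+1,\qquad B=\Big\lceil\frac{3tm}{k\varepsilon}\Big\rceil,\qquad K=\Big\lceil\Big(\frac{3t^2}{2\varepsilon}\Big)^2\Big\rceil .$$
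Each of the three excess terms is at most $\varepsilon/3$. Since $k\le m$, we have $tB=O(t^2m/(k\varepsilon))=O(m\Lambda/\varepsilon^2)$. ∎

## 4 Lower bound on the number of rounds

After $t$ rounds, an approximation involves at most $(K+1)^t$ of the original signals. We construct an instance in which no signal is close to the span of that many others.

### 4.1 Cancelling correlations by extrapolation

Fix $k,s\ge3$ and $C\ge1$, and put
$$\delta=\frac1{8s^2},\qquad\rho(\theta)=\frac{k\theta-1}{k-1}.$$
Since $k\ge3$, we have $|\rho(\theta)|\le1/2$ for all $\theta\in[0,1/2]$.

The following lemma provides a family of instances, indexed by $\theta$, that share one sparsity pattern. Their correlations are either tiny or given by polynomials in $\theta$ that vanish at $0$.

**Lemma 13.** *There are a finite set $\Theta\subset[\delta/2,1/2]$, integers $n\ge Cm$, $k$-subsets $E_1,\dots,E_n$ of $[m]$, and unit vectors $a_1^\theta,\dots,a_m^\theta$ for each $\theta\in\Theta$, with the following properties.*

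- *(a) Every point of $[0,1/2]$ is within $\delta$ of $\Theta$.*
- *(b) The vectors $x_i^\theta=\frac1{k\sqrt\theta}\sum_{v\in E_i}a_v^\theta$ have unit length.*
- *(c) For each pair $i\ne j$, either $|\langle x_i^\theta,x_j^\theta\rangle|\le2^{-s}$ for all $\theta\in\Theta$, or there is an integer $r\ge1$ such that $\langle x_i^\theta,x_j^\theta\rangle=\theta\rho(\theta)^{r-1}$ for all $\theta\in\Theta$.*

*For $k=4$, one can take $\log n\le(s\log 2C)^{O(\log s)}$.*

We first deduce the lower bound from the lemma.

*Proof of Theorem 5.* Let $p$ be a polynomial of degree at most $s$. Markov's inequality gives $|p'|\le4s^2\max_{[0,1/2]}|p|$ on $[0,1/2]$. By (a), it follows that $|p(0)|\le2\max_\Theta|p|$. By Hahn–Banach, there are real weights $\nu_\theta$ such that
$$\sum_\theta|\nu_\theta|\le2,\qquad\sum_\theta\nu_\theta\,p(\theta)=p(0)\quad\text{whenever }\deg p\le s.\tag{4}$$
Discard the $\theta$ with $\nu_\theta=0$. Put
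$$\kappa=\min\{1,k\Lambda/(24s^2)\},\qquad\mu_\theta=\kappa|\nu_\theta|/2,\qquad\mu=\sum_\theta\mu_\theta\le1 .$$
In an orthogonal direct sum, define
$$x_i=\sqrt{1-\mu}\ \oplus\bigoplus_\theta\sqrt{\mu_\theta}\,x_i^\theta,\qquad b_v=\sqrt{1-\mu}\ \oplus\bigoplus_\theta\sqrt{\mu_\theta/\theta}\;a_v^\theta .$$
Then $\|x_i\|=1$ and $x_i=\frac1k\sum_{v\in E_i}b_v$. Also $\|b_v\|^2\le1+16\kappa s^2\le k\Lambda$. After the $b_v$ are normalized, each coefficient vector has squared norm at most $\Lambda$. So the $x_i$ form an $(m,k,\Lambda,0)$-instance.

Next define the test vectors
$$u_i=0\oplus\bigoplus_\theta\frac{\nu_\theta}{\sqrt{\mu_\theta}}\,x_i^\theta .$$
They satisfy $\|u_i\|^2\le4/\kappa$ and $\langle u_i,x_j\rangle=\sum_\theta\nu_\theta\langle x_i^\theta,x_j^\theta\rangle$. By (4), $\langle u_i,x_i\rangle=1$.

For $j\ne i$, we claim that $|\langle u_i,x_j\rangle|\le2^{1-s}$. If the second case of (c) holds with $r\le s$, the inner product is zero by (4). In all other cases, $|\langle x_i^\theta,x_j^\theta\rangle|\le2^{-s}$ for every $\theta$, and the claim follows.

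Now subtract from $x_i$ any combination of at most $2^{s-2}$ other signals, and write the result as $y=\sum_jc_jx_j$, with $c_i=1$. Let $l$ maximize $|c_l|$. Then
$$|\langle u_l,y\rangle|\ge|c_l|\,(1-2^{s-2}\cdot2^{1-s})\ge\tfrac12 ,$$
and so $\|y\|^2\ge\kappa/16$.

Consider a residual scheme, and call a signal *selected* if one of its residuals ever becomes an atom. By induction, an atom created in round $r$ is a combination of at most $(K+1)^{r-1}$ selected signals. Each final approximation therefore uses at most $(K+1)^t\le2^{s-2}$ selected signals. At least $n-M$ signals are not selected, and each of them has squared error at least $\kappa/16$. This proves the error bound.

For the size bound, let $k\ge4$ and $h=\lfloor k/4\rfloor$. Use the construction for sparsity $4$, with $h\Lambda$ in place of $\Lambda$ and $kC$ in place of $C$. Replace each atom by $h$ copies, and split its coefficient evenly among them. The result is an $(hm,k,\Lambda,0)$-instance with $n\ge Chm$. Since $4h\ge k/2$, we have $\kappa\ge\min\{1,k\Lambda/(48s^2)\}$. ∎

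*Proof of Corollary 6.* We may assume that $L$ is large. Let $s$ be the largest integer below $\sqrt{L/1536}$. If $M\le n/2$, the bound of Theorem 5 exceeds $\varepsilon$, so the scheme must have $t\log_2(K+1)>s-2$.

For (a), take $C$ to be at least twice the bound on $M/m$. For (b), take $C=2^s$. Then $\log n\le L^{O(\log L)}$, so $K$ and $M/m$ are at most $2^{O(\log^2L)}$. In particular $M\le n/2$, and the bound on $t$ follows. ∎

### 4.2 Construction from a graph cover

We now prove Lemma 13, apart from the size bound. We use the following graphs, which are constructed in Appendix B.

**Lemma 14.** *For all $k,C,w$, there is a bipartite graph with sides $\mathcal V$ and $\mathcal E$ that has no cycle of length at most $w$, in which the nodes of $\mathcal E$ have degree $k$ and the nodes of $\mathcal V$ have degree $kC$.*

*Proof of Lemma 13.* Let $\Theta=\{\delta,2\delta,\dots,1/2\}$. Choose $w$ so that $(1-\delta)^{w/k-2}/\delta\le2^{-s}$. Take a connected component of the graph in Lemma 14. It has $|\mathcal E|=C|\mathcal V|$. We call the $k$ edges at a node $e\in\mathcal E$ the *block* of $e$.

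*The supports.* A *chain* is an assignment of elements of $\mathbb Z_k$ to the edges. Define the linear boundary map by $\partial1_f=1_v-1_e$ for an edge $f=(e,v)$. Fix a node $o$, and for each node $u$ let
$$\mathcal C_u=\{c:\partial c=1_u-1_o\}.$$
These sets are distinct cosets of $\ker\partial$, and so have equal size.

Atoms are indexed by the chains in $\bigcup_{v\in\mathcal V}\mathcal C_v$, and signals by the chains in $\bigcup_{e\in\mathcal E}\mathcal C_e$. Thus $n=Cm$. The signal $c\in\mathcal C_e$ uses the $k$ atoms $c+1_f$, where $f$ runs over the block of $e$.

*The vectors.* For $\theta\in\Theta$, draw a random assignment $\omega$ of elements of $\mathbb Z_k$ to the edges, independently across blocks. On each block, $\omega$ is

- uniform in $\mathbb Z_k^k$, with probability $\delta$;
- identically zero, with probability $\theta-\delta/k$;
- a uniformly random permutation of $\mathbb Z_k$, otherwise.

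Put
$$\xi_f=\exp(2\pi\mathrm i\,\omega_f/k),\qquad\chi_c=\prod_f\xi_f^{c_f},\qquad\zeta_e=\frac1k\sum_{f\ni e}\xi_f .$$
In the three cases, $|\zeta_e|^2$ has mean $1/k$, $1$ and $0$ respectively. Hence $\mathbb E|\zeta_e|^2=\theta$. By symmetry, for distinct edges $f,f'$ in the block of $e$,
$$\mathbb E\,\xi_f\bar\xi_{f'}=\rho(\theta),\qquad\mathbb E\,\xi_f\bar\zeta_e=\theta.\tag{5}$$

Regard the complex functions of $\omega$ as a real Euclidean space, with inner product $\operatorname{Re}\mathbb E\,g\bar h$. Set $a_c^\theta=\chi_c$. For $c\in\mathcal C_e$ we then have $x_c^\theta=\chi_c\zeta_e/\sqrt\theta$, which proves (b).

*The correlations.* Take distinct signals $c\in\mathcal C_e$ and $c'\in\mathcal C_{e'}$, and let $y=c-c'$. Then $y\neq0$, $\partial y=1_e-1_{e'}$, and
$$\langle x_c^\theta,x_{c'}^\theta\rangle=\theta^{-1}\operatorname{Re}\mathbb E\big[\chi_y\zeta_e\bar\zeta_{e'}\big].\tag{6}$$
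The expectation factors over blocks, and every factor has modulus at most $1$.

Suppose first that $y$ has more than $w$ nonzero entries. Then it is nonzero on at least $w/k-2$ blocks other than those of $e$ and $e'$. The factor of each such block has modulus at most $1-\delta$, because the uniform case contributes zero. So (6) is at most $2^{-s}$ in absolute value.

Otherwise $y$ is supported on a forest. A chain on a forest with zero boundary is itself zero, as one sees by removing leaves. Hence $e\ne e'$. The boundary of $y$ sums to zero on each tree, so $e$ and $e'$ lie in the same tree. It follows that $y$ is the unit flow along the path
$$e'=e_0,\ v_1,\ e_1,\ \dots,\ v_r,\ e_r=e$$
in that tree. By (5), the two end blocks each contribute $\theta$, and the $r-1$ inner blocks each contribute $\rho(\theta)$. So (6) equals $\theta\rho(\theta)^{r-1}$. ∎

## 5 Dictionary learning with outliers

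The analysis of Section 3 can be carried out on the inliers alone, although the algorithm samples from all the columns.

*Proof of Theorem 8.* Scale so that $\|X\|_F=1$. Restrict $X$ and each $Z_j$ to the columns in $I$, and restrict $\Pi_j$ to the rows and columns in $I$.

Observation 9 holds column by column, so it is unaffected. In Lemma 10, a draw outside $I$ contributes zero. The proof uses only that $p_u\ge\|z_u\|^2$ and that the matrices $X$ and $Z_j$ have Frobenius norm at most $1$, and both facts remain true. So Lemma 11 holds for the restricted matrices.

Lemma 12 holds for $X_I$, with $\gamma^*\|X_I\|_F^2$ in place of $\gamma^*$. The proofs of Theorems 3, 4 and 7 now apply unchanged. ∎

If the number of outliers is known, we can discard that many columns, choosing those with the largest residuals. The error on the remaining columns is at most the error on $I$.

## Appendix A. Proofs of Theorems 4 and 7

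*Proof of Theorem 4.* We let each round simulate several gradient steps. For an integer $b\ge1$, put $N=2b+1$ and define a polynomial $q$ of degree $b$ by
$$q(\sin^2\varphi)=\frac{\sin N\varphi}{N\sin\varphi}.$$
It has $q(0)=1$, and its roots $\sin^2(j\pi/N)$, for $1\le j\le b$, are positive. So its coefficients alternate in sign, and their absolute values sum to
$$q(-1)\le\frac{(1+\sqrt2)^N}{2N}\le6^b .$$

We also use the standard identity
$$\frac{N^2}{\sin^2N\varphi}=\sum_{j=0}^{N-1}\frac1{\sin^2(\varphi+j\pi/N)}.$$
At least two of these angles are within $\pi/N$ of a multiple of $\pi$. Hence some term with $j\ne0$ is at least $N^2/\pi^2$. Multiplying by $x=\sin^2\varphi$ gives
$$q(x)^2\le\frac1{1+N^2x/\pi^2}\qquad(0\le x\le1).\tag{7}$$

Apply Lemma 11 with $W=I-q(T)$ and $H=I-q(T)^2$. By (7), $0\preceq H\preceq I$. Both matrices have rank at most $m$, so $\|W\|_F^2\le4m$ and $\operatorname{tr}H\le m$. Since $\|T\|_{\rm abs}\le1$, we have $\|W\|_{\rm abs}\le6^b$ and $\|H\|_{\rm abs}\le36^b$. Also, (7) implies
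$$\frac{q(x)^2}{1+\sigma(1-q(x)^2)}\le\frac1{1+(1+\sigma)N^2x/\pi^2}.$$
Use Lemma 12 with $\mu=(1+\sigma)N^2/\pi^2$, and note that $t^2/5\le1+\sigma\le t^2$. We obtain
$$\mathbb E\psi_t\le\gamma^*+\frac{13k\Lambda}{t^2b^2}+\frac{4tm}B+\frac{2t^2\,36^b}{\sqrt K}.$$
Now take
$$b=\lfloor\tfrac14\log_{36}K\rfloor\ge1,\qquad t=\lceil\sqrt{39L}/b\rceil\le8\sqrt L,\qquad B=\lceil12tm/\varepsilon\rceil .$$
The first two excess terms are at most $\varepsilon/3$ each. The third is at most $128L/K^{1/4}\le0.32/L\le\varepsilon/3$. ∎

*Proof of Theorem 7.* We may take $k=2$ in the definition of $Q$. Write $QQ^\top=\frac12I+G$, where $G$ has zero diagonal. The symmetric nonnegative matrix $|Q||Q|^\top-\frac12I$ dominates $|G|$ entrywise, and its largest eigenvalue is at most $1/2$. By Perron–Frobenius, $\|G\|_{\rm abs}\le1/2$. The Neumann series then gives
$$\|(QQ^\top+\lambda I)^{-1}\|_{\rm abs}\le1/\lambda\qquad\text{for all }\lambda>0 .$$
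Let
$$W=Q^\top(QQ^\top+\lambda I)^{-1}Q=I-(I+T/\lambda)^{-1}.$$
Then $\|W\|_{\rm abs}\le1/\lambda$, $\|W\|_F^2\le m$ and $(I-W)^2\preceq(I+T/\lambda)^{-1}$. Lemma 11 with $t=1$ and Lemma 12 give
$$\mathbb E\psi_1\le\gamma^*+2\Lambda\lambda+\frac mB+\frac2{\lambda\sqrt K}.$$
Take $\lambda=\varepsilon/(6\Lambda)$, $B=\lceil3m/\varepsilon\rceil$ and $K=\lceil(36\Lambda/\varepsilon^2)^2\rceil$. ∎

## Appendix B. Proof of Lemma 14

We follow Margulis (1982). The matrices $\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and $\begin{pmatrix}1&0\\2&1\end{pmatrix}$ freely generate a free group (Sanov, 1947). So do the conjugates of the second by powers of the first,
$$\begin{pmatrix}1+4i&-8i^2\\2&1-4i\end{pmatrix},\qquad i=1,\dots,kC .$$
Index these as $g_{l,p}$, with $l\in[C]$ and $p\in[k]$. Let $q$ be the least power of two above $(16k^2C^2)^w+1$. Set
$$\mathcal V=\mathrm{SL}_2(\mathbb Z_q),\qquad\mathcal E=\mathrm{SL}_2(\mathbb Z_q)\times[C],$$
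and join $(\gamma,l)$ to $\gamma g_{l,p}$ for each $p\in[k]$. The degrees are as claimed.

A cycle of length at most $w$, including a pair of parallel edges, gives a nonempty reduced word of the same length in the $g_{l,p}^{\pm1}$ that equals the identity modulo $q$. The entries of this product are at most $(16k^2C^2)^w$ in absolute value. So it equals the identity over $\mathbb Z$, which contradicts freeness. ∎

## Appendix C. The size bound in Lemma 13

The construction of Section 4.2 is large because $\omega$ has independent blocks. For $k=4$, we replace $\omega$ by a random polynomial of low degree, and we merge the chains that such polynomials cannot distinguish. Chains now take values in $\mathbb F_2$, and $\xi_f=(-1)^{\omega_f}$. We use the following theorem.

**Theorem 15** (Bhattacharyya et al., 2010, Theorem 1). *There is an absolute constant $\varepsilon_1>0$ with the following property. Let $0\le d<\ell$, and let $y:\mathbb F_2^\ell\to\mathbb F_2$ differ from every polynomial of degree at most $d$ in at least $w$ points. Then $y$ has odd sum on a uniformly random affine subspace of dimension $d+1$ with probability at least $\min\{2^{d-\ell}w,\varepsilon_1\}$.*

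**Parameters.** We may assume that $C$ is a power of two. Choose $w=O(s^3)$ such that $(2/\delta)e^{-\delta w/32}\le2^{-s}$. Choose integers $a,g,\Delta=O(\log s)$ such that
$$2^{-a}\le\delta/12,\qquad2^g>2w+4,\qquad\Delta\ge\max\{a,g\}+2,\qquad2^\Delta\ge\max\{w/\varepsilon_1,\,4/\delta\}.$$
Put $J=\lfloor\delta2^\Delta/4\rfloor\ge\delta2^\Delta/8$. Take the graph of Appendix B with no cycle of length at most $w+1$. The sets $\mathcal C_u$ are formed in one of its components.

**Labels.** Nodes and edges have names of $O(w\log2C)$ bits, an edge being named by its triple $(\gamma,l,p)$. Regard a name $u$ as an element of a finite field of characteristic two, and put
$$\operatorname{van}(u)=(u,u^2,\dots,u^{4w+12}).$$
By the Vandermonde determinant, any $4w+12$ distinct names have affinely independent images over $\mathbb F_2$.

There is a circuit of size $\mathrm{poly}(w,\log2C)$ over $\mathbb F_2$ that reads a triple, checks that $\det\gamma=1$, and computes the endpoints $e,v$ of the edge $f$ together with $\operatorname{van}(f)$ and $\operatorname{van}(e)$. Identify each edge with its *label*, the list of all input and gate values. Labels lie in $\mathbb F_2^\ell$ with $\ell=\mathrm{poly}(s,\log2C)$, and we may assume $\ell>\Delta$. The set of labels is the common zero set of polynomials of degree at most two, namely the gate equations and the check.

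Chains are now functions on $\mathbb F_2^\ell$ that are supported on labels. Let $\mathcal P$ be the space of polynomials of degree at most $\Delta$. Its orthogonal complement $\mathcal P^\perp$ consists of the polynomials of degree at most $\ell-\Delta-1$.

**The distribution.** For an integer $0\le j\le2^a/3$, let $\omega=\omega'+\omega''$, where the two parts are independent and are defined as follows.

- Take $a$ uniformly random affine functions of $\operatorname{van}(e)$, and read their values as a number in $\{0,\dots,2^a-1\}$. On the block of $e$, let $\omega'$ be $0011$, $0101$ or $0110$ for $j$ numbers each, and $0000$ for the remaining numbers.
- Let $\omega''$ be a sum of $J$ independent terms, each a product of $\Delta$ independent uniformly random affine functions on $\mathbb F_2^\ell$.

The value $\omega'_f$ depends only on $a$ affine functions and the two bits of $p$. So both parts lie in $\mathcal P$. By affine independence, any $w+3$ blocks of $\omega$ are independent. On these blocks, the bits of $\omega''$ are independent, and
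$$\beta:=\mathbb E(-1)^{\omega''_f}=(1-2^{1-\Delta})^J,\qquad\beta^2\ge1-\delta .$$
For distinct edges in one block, $\mathbb E\,\xi_f\xi_{f'}=\beta^2(1-4j2^{-a})$. Thus $\mathbb E\zeta_e^2=\theta$ and (5) hold with
$$\theta=\tfrac14\big(1+3\beta^2(1-4j2^{-a})\big).$$
As $j$ increases, $\theta$ falls from above $1/2$ to at most $\delta/2$, in steps of at most $\delta/4$. Let $\Theta$ consist of the values in $[\delta/2,1/2]$. Then (a) holds.

**Size.** Merge two chains if their difference lies in $\ker\partial\cap\mathcal P^\perp$. This does not change $\chi_c$. All the sets $\mathcal C_u$ have the same number of classes, which is at most $|\mathcal P|\le2^{(\ell+1)^\Delta}$. Hence $n=Cm$ and $\log n\le(s\log2C)^{O(\log s)}$.

Property (b) follows as before. To prove (c), let $c\in\mathcal C_e$ and $c'\in\mathcal C_{e'}$ lie in distinct classes, and put $y=c-c'$.

**Case 1: $y$ is at Hamming distance at least $w+2$ from $\mathcal P^\perp$.** The right side of (6) is $\theta^{-1}$ times an average of sixteen terms $\mathbb E\chi_{\tilde y}$, where each $\tilde y=y+1_f+1_{f'}$ is at distance at least $w$ from $\mathcal P^\perp$.

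Let $\alpha$ be the probability that one term of $\omega''$ has inner product $1$ with $\tilde y$. Conditioning on all but one of its factors shows that $\alpha\le1/2$. With probability at least $1/4$, the linear parts of its $\Delta$ factors are independent. In that event, the term is the indicator of a uniformly random affine subspace of codimension $\Delta$. Theorem 15 therefore gives $\alpha\ge\frac14w2^{-\Delta-1}$. It follows that
$$|\mathbb E\chi_{\tilde y}|\le(1-2\alpha)^J\le e^{-\delta w/32}.$$
Since $\theta\ge\delta/2$, the correlation (6) is at most $2^{-s}$ in absolute value.

**Case 2: $y-y'\in\mathcal P^\perp$ for some function $y'$ with at most $w+1$ nonzero values.** We show that $y'$ is a chain with the same boundary as $y$.

Given a point $u$ and fewer than $2^g$ other points, there is a polynomial of degree at most $g$ that is $1$ at $u$ and $0$ at the others. Indeed, take a product of $g$ random affine functions that equal $1$ at $u$. It is nonzero at each other point with probability $2^{-g}$, so some choice vanishes at all of them. Call such a polynomial an *isolator*.

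Suppose that $u$ lies in the support of $y'$ and is not a label. Some polynomial of degree at most two vanishes on all labels and is $1$ at $u$. Multiply it by an isolator of $u$ within the support of $y'$. The product lies in $\mathcal P$, and has inner product $0$ with $y$ and $1$ with $y'$. This is a contradiction, so $y'$ is a chain.

Both $\partial y$ and $\partial y'$ are supported on a common set of at most $2w+4$ nodes. For a node $u$ in this set, take an isolator of its name among the nodes of the set on the same side. Apply it to the coordinates of the label that name the endpoint on that side. The result lies in $\mathcal P$, and its inner products with $y$ and $y'$ are $(\partial y)(u)$ and $(\partial y')(u)$. Hence $\partial y=\partial y'$.

Since $c$ and $c'$ lie in distinct classes, $y'\ne0$. The support of $y'$ is a forest, so as in Section 4.2, $y'$ is a path from $e'$ to $e$. It meets at most $w+3$ blocks, and these are independent. Since $\chi_y=\chi_{y'}$, equation (5) shows that (6) equals $\theta\rho(\theta)^{r-1}$, where $2r$ is the length of the path. This proves (c) and completes the proof of Lemma 13. ∎
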